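# A Short Proof for Robust Wirtinger Flow with Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Robust Wirtinger Flow algorithm of Chen, Wang, Zhang and Gu, which recovers a signal from Gaussian magnitude measurements subject to sparse corruption and bounded noise. We give a short, self-contained proof that it converges linearly to the noise level from $O(n)$ measurements. Both stages of the algorithm are handled by one elementary property of hard thresholding, and all the matrix estimates come from one concentration lemma. The proof allows a constant fraction of corrupted measurements, as those authors conjectured. We also determine how the sample size must depend on the thresholding parameter, which the original statement leaves unspecified.

## 1 Introduction

Phase retrieval asks for a signal $x^*\in\mathbb R^n$ given the magnitudes

$$y_i=|a_i^\top x^*|,\qquad 1\le i\le m. \tag{1.1}$$

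In its robust version, every observation carries a small noise, and a fraction $\alpha$ of the observations may be arbitrarily wrong.

For this problem, Chen et al. (2017) introduced Robust Wirtinger Flow (Robust-WF). The algorithm discards the largest observations and computes a spectral estimate. It then takes gradient steps, discarding the largest residuals at each one. Their main theorem states that it converges linearly to the noise level when $m\ge C_1n$ and $\alpha\le C_0/\log m$.

In this paper, we give a simpler proof of that theorem. Each stage has a difficulty that is present even for clean data: large Gaussian values in the first stage, and wrong signs in the second. Both affect few measurements, so we count them together with the corruption. The first stage then becomes a small perturbation of a matrix with independent rows, and the second a small perturbation of gradient descent for linear least squares. Our contributions are as follows:

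- We prove the theorem without sample quantiles, semidefinite sandwich bounds, a regularity condition, or uniform concentration for discontinuous functions. The only outside tools are elementary Gaussian estimates, Chernoff's bound and a net of the sphere.
- The same proof gives a stronger statement. The corruption fraction may be constant, the noise and corruption may depend on the sensing vectors, and the statistical error is at most $6\|\epsilon\|_2/\sqrt m$.
- We make the tuning explicit. The original theorem holds when the discarded fraction $\widetilde\alpha$ is a small constant. For smaller $\widetilde\alpha$, the same proof works with $m\ge Cn\log(1/\widetilde\alpha)$, and we show that this order is necessary.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_0$ for the number of nonzero entries. Absolute values and signs act entrywise, and $\operatorname{sgn}(0)$ may be any number in $[-1,1]$. For an index set $S$, $u_S$ and $A_S$ consist of the corresponding entries of $u$ and rows of $A$.

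**Organization.** Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 states the results, Section 6 proves the main theorem, and Section 7 concludes. Appendices A and C supply the probability estimates. Appendix B contains the counterexamples, which the main proof does not use.

## 2 Related Work

The combination of spectral initialization and gradient descent was analyzed by Candès et al. (2015). Chen and Candès (2015) reached $O(n)$ measurements by truncation. They also observed that one large sample can dominate an untruncated spectral matrix, which is the mechanism behind our Proposition 5.4(a). Zhang and Liang (2016) analyzed the amplitude loss. For that loss without outliers, Hand et al. (2020) obtained a one-step bound of the same form as our Lemma 6.4, by comparing the gradient with the error vector. Their proof rests on uniform concentration of a discontinuous matrix-valued function.

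With a constant fraction of outliers, median truncation succeeds from $O(n\log n)$ measurements (Zhang et al., 2016). Methods that solve one or more convex programs need only $O(n)$ (Hand, 2017; Duchi and Ruan, 2019; Kim and Lee, 2024). Buna and Rebeschini (2024) and Das and Batra (2026) also allow heavy-tailed noise. These results concern other algorithms.

The only earlier analysis of Robust-WF that we know is that of Chen et al. (2017). It combines quantile concentration, two-sided truncated moment calculations, and a sign-mismatch lemma of Zhang and Liang (2016). It also applies the bound $\max_i|a_i^\top h|\le C\sqrt{\log m}\,\|h\|_2$ to the error $h$ of an iterate. This step has a gap: $h$ depends on the sensing vectors, and the bound is not uniform in $h$, as $h=a_1$ shows. We use none of that paper's lemmas.

Two of our ingredients come from earlier work. Comparing the retained residuals with the uncorrupted ones, together with a norm bound for all small row submatrices, is the method of Bhatia et al. (2015) for robust linear regression. An $\ell_\infty$ version of the comparison appears in Chen et al. (2017). Controlling sign or phase changes through small row submatrices appears in Waldspurger (2016, Lemma 3.3) and Tan and Vershynin (2019). Counting distribution tails as contamination is also a familiar device in robust statistics. Our contribution is to combine these ideas so that one comparison handles both stages of Robust-WF.

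## 3 Problem Setup

Let $A\in\mathbb R^{m\times n}$ have independent rows $a_i^\top$ with $a_i\sim N(0,I)$. For a fixed signal $x^*\in\mathbb R^n$, we observe

$$y=|Ax^*|+\eta^*+\epsilon,\qquad \|\eta^*\|_0\le\alpha m,\qquad \|\epsilon\|_\infty\le\delta\|x^*\|_2. \tag{3.1}$$

The nonzero entries of $\eta^*$ are arbitrary. As in Chen et al. (2017), $\delta$ is a sufficiently small constant. Error is measured by

$$\operatorname{dist}(x,x^*)=\min\{\|x-x^*\|_2,\ \|x+x^*\|_2\}.$$

## 4 The Algorithm

The algorithm has a step size $\mu$ and a thresholding parameter $\widetilde\alpha$, where $s=\widetilde\alpha m$ is a positive integer. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude and sets the rest to zero. Ties are broken arbitrarily, so its output is $s$-sparse, as the original analysis also assumes. We write

$$\mathcal R(w)=w-\mathcal H_s(w).$$

After substituting the corruption estimates, Algorithm 1 of Chen et al. (2017) reads as follows.

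**Initialization Stage:** Set

$$\widehat y=\mathcal R(y),\qquad \lambda_0=\frac{\|\widehat y\|_2}{\sqrt m},\qquad Y=\frac1m\sum_{i=1}^m\widehat y_i^{\,2}a_ia_i^\top .$$

Take $x^{(0)}=\lambda_0\widetilde x$, where $\widetilde x$ is a unit leading eigenvector of $Y$.

**Gradient Descent Stage:** Iterate $x^{(t+1)}=x^{(t)}+\mu G(x^{(t)})$, where

$$G(x)=\frac1mA^\top D_x\,\mathcal R(y-|Ax|),\qquad D_x=\operatorname{diag}(\operatorname{sgn}(Ax)).$$

## 5 Main Theory

**Theorem 5.1.** Fix $\gamma>1$. There are a universal constant $\delta>0$ and constants $\alpha_0\in(0,1/e)$ and $C>0$, depending only on $\gamma$, with the following property. Suppose that

$$\gamma\alpha\le\widetilde\alpha\le\alpha_0,\qquad 0<\mu\le1,\qquad m\ge Cn\log(1/\widetilde\alpha).$$

For each $x^*$, with probability at least $1-2\widetilde\alpha^{\,s}\ge1-2/m$, the following bounds hold simultaneously for all $\eta^*,\epsilon$ satisfying (3.1) and all $t\ge0$:

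$$\operatorname{dist}(x^{(0)},x^*)\le\frac1{10}\|x^*\|_2, \tag{5.1}$$

$$\operatorname{dist}(x^{(t)},x^*)\le\frac1{10}\Big(1-\frac\mu2\Big)^t\|x^*\|_2+\frac{6\|\epsilon\|_2}{\sqrt m}. \tag{5.2}$$

A constant thresholding parameter gives the original theorem.

**Corollary 5.2.** Let $\alpha_0$ be the constant for $\gamma=2$, and run the algorithm with $s=\lfloor\alpha_0m\rfloor$ and any $\mu\in(0,1]$. There are universal constants $C_0,C_1,C_3>0$ such that the following holds. If $\alpha\le C_0$ and $m\ge C_1n$, then with probability at least $1-2e^{-C_3m}$ we have (5.1) and

$$\operatorname{dist}(x^{(t)},x^*)\le\frac1{10}\Big(1-\frac\mu2\Big)^t\|x^*\|_2+C_4\mu\|\epsilon\|_\infty\quad\text{for all }t\ge0, \tag{5.3}$$

where $C_4=6/\mu$.

*Proof.* Take $C_0=\alpha_0/4$ and $C_1=\max\{1/\alpha_0,\ C\log(2/\alpha_0)\}$. Then $\widetilde\alpha\in[\alpha_0/2,\alpha_0]$, so Theorem 5.1 applies. Finally, $\widetilde\alpha^{\,s}\le e^{-\alpha_0m/2}$ and $\|\epsilon\|_2\le\sqrt m\,\|\epsilon\|_\infty$. ∎

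**Remark 5.3.** Since $\log m\ge1$, Corollary 5.2 covers $\alpha\le C_0/\log m$. It therefore gives Theorem 5.1 of Chen et al. (2017) and, when $\epsilon=0$, their Corollary 5.4. It also removes the logarithm from the corruption tolerance, as conjectured in their Remark 5.3.

The original statement does not specify $\widetilde\alpha$, and it does not list $C_4$ among its universal constants. The next result shows that the dependence on $\widetilde\alpha$ and $\mu$ above cannot be dropped.

**Proposition 5.4.** Let $\|x^*\|_2=1$ and $\eta^*=0$.

(a) Suppose that $\epsilon=0$, $n\to\infty$, and $n\le m=o(n\log(1/\widetilde\alpha))$. Then $\operatorname{dist}(x^{(0)},x^*)\ge1/2$ with probability tending to one.

(b) Fix $n$, $m>s$, $C_4>0$, and a noise vector whose entries have distinct nonzero magnitudes. Almost surely, (5.3) fails for all sufficiently small $\mu$.

In particular, if one sets $\widetilde\alpha=\gamma\alpha$ with $\gamma$ fixed and $\alpha\le C_0/\log m$, the original initialization claim is false at $m=\lceil C_1n\rceil$. For that tuning, Theorem 5.1 gives the conclusion at the smallest possible order of $m$.

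## 6 Proof of the Main Theorem

If $x^*=0$, then $\epsilon=0$ and $\widehat y=0$, so every iterate is zero. Otherwise, we rescale so that $\|x^*\|_2=1$.

The following lemma is all we need about thresholding.

**Lemma 6.1.** If $\|w-u\|_0\le s$, then $\mathcal R(w)$ agrees with $u$ outside a set of at most $2s$ indices, and $\|\mathcal R(w)\|_p\le\|u\|_p$ for $p\in\{2,\infty\}$.

*Proof.* The first claim holds because $\mathcal R$ changes at most $s$ entries. Among all ways to set at most $s$ entries of $w$ to zero, $\mathcal R$ leaves the smallest norm. One competing way is to zero the entries where $w\ne u$, which leaves norm at most $\|u\|_p$. ∎

Set $\theta=1-1/\gamma$, and define

$$g=Ax^*,\qquad \tau=\sqrt{(6/\theta)\log(1/\widetilde\alpha)}\ge1,\qquad z_i=\min\{|g_i|,\tau\},\qquad \Sigma=I+2x^*x^{*\top}.$$

The next lemma collects the properties of $A$ that we use. It does not involve the noise, the corruption or the iterates. Its proof is in Appendix A.

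**Lemma 6.2.** There is a universal constant $\beta\in(0,1/10]$ such that the following holds with $\rho=\beta^2/30$. For suitable $\alpha_0\le\beta/4$ and $C$ depending only on $\gamma$, if $\widetilde\alpha\le\alpha_0$ and $m\ge Cn\log(1/\widetilde\alpha)$, then with probability at least $1-2\widetilde\alpha^{\,s}$:

(i) $\big\|\frac1mA^\top A-I\big\|_2\le\rho$. In particular, $\|A\|_2\le2\sqrt m$.

(ii) $\big\|\frac1m\sum_i z_i^2a_ia_i^\top-\Sigma\big\|_2\le\rho$.

(iii) $\|A_S\|_2\le\rho\sqrt m/\tau$ whenever $|S|\le2s$, and $\|A_S\|_2\le\sqrt m/10$ whenever $|S|\le4\beta m$.

(iv) At most $\theta s$ indices have $|g_i|>\tau$, and at most $3\beta m$ have $|g_i|\le\beta$.

Note that $\widetilde\alpha^{\,s}=(s/m)^s\le1/m$, because $s\log(m/s)$ increases on $[1,m/e]$. From now on we take $\delta=\rho$ and assume (i)–(iv). The rest of this section is deterministic.

### 6.1 Robust Initialization

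**Lemma 6.3.** We have $\operatorname{dist}(x^{(0)},x^*)\le\beta^2$.

*Proof.* For the magnitude, apply Lemma 6.1 with $w=y$ and $u=|g|+\epsilon$. It gives a set $S$ with $|S|\le2s$ and

$$\|u\|_2-\|u_S\|_2\le\|\widehat y\|_2\le\|u\|_2 .$$

By (i), $\|u\|_2/\sqrt m$ is within $2\rho$ of $1$. By (iii), $\|u_S\|_2\le\|A_S\|_2+\|\epsilon\|_2\le2\rho\sqrt m$. Hence $|\lambda_0-1|\le4\rho$.

For the direction, we count the clipped entries as corruption. By (iv), the vector

$$y-(z+\epsilon)=\eta^*+(|g|-z)$$

has at most $s/\gamma+\theta s=s$ nonzero entries. Lemma 6.1 therefore gives

$$\widehat y=z+\epsilon+e,\qquad \|e\|_0\le2s,\qquad \|e\|_\infty\le2\|z+\epsilon\|_\infty\le3\tau .$$

Let $M=\operatorname{diag}(\widehat y)A/\sqrt m$ and $M_0=\operatorname{diag}(z)A/\sqrt m$. By (i) and (iii),

$$\|M-M_0\|_2\le2\|\epsilon\|_\infty+\frac\rho\tau\|e\|_\infty\le5\rho .$$

By (ii), $\|M_0^\top M_0-\Sigma\|_2\le\rho$, and so $\|M_0\|_2\le2$. Since $Y=M^\top M$,

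$$\|Y-\Sigma\|_2\le5\rho(4+5\rho)+\rho\le25\rho .$$

Thus the leading eigenvalue $\lambda$ of $Y$ is at least $3-25\rho\ge1+\sqrt2$. Let $P=I-x^*x^{*\top}$. Since $P\Sigma=P$, we have $(\lambda-1)P\widetilde x=P(Y-\Sigma)\widetilde x$. It follows that

$$\operatorname{dist}(\widetilde x,x^*)\le\sqrt2\,\|P\widetilde x\|_2\le25\rho .$$

Adding the magnitude and direction errors gives $\operatorname{dist}(x^{(0)},x^*)\le29\rho\le\beta^2$. ∎

### 6.2 Convergence Analysis

Write $\sigma=\|\epsilon\|_2/\sqrt m$, so that $\sigma\le\rho$.

**Lemma 6.4.** If $h=x-x^*$ satisfies $\|h\|_2\le\beta^2$, then

$$\|h+\mu G(x)\|_2\le(1-\mu/2)\|h\|_2+3\mu\sigma .$$

*Proof.* Apply Lemma 6.1 with $w=y-|Ax|$ and $u=|g|-|Ax|+\epsilon$. The vector $r=\mathcal R(w)$ agrees with $u$ outside at most $2s$ indices, and

$$\|r\|_2\le\|u\|_2\le\|Ah\|_2+\|\epsilon\|_2 .$$

Let $S$ consist of these indices and those with $|g_i|\le|a_i^\top h|$. An index of the latter kind has $|g_i|\le\beta$ or $|a_i^\top h|>\beta$. By (iv) and (i),

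$$|S|\le2s+3\beta m+\frac{\|Ah\|_2^2}{\beta^2}\le\Big(\frac\beta2+3\beta+4\beta^2\Big)m\le4\beta m .$$

For $i\notin S$, we have $r_i=u_i$, and $a_i^\top x$ and $g_i$ are nonzero with the same sign. Therefore

$$D_xr=-Ah+D_x\epsilon+e,$$

where $e$ is supported on $S$ and $\|e\|_2\le2\|Ah\|_2+2\|\epsilon\|_2$. Multiplying by $A^\top/m$ and adding $h$ gives

$$h+G(x)=\Big(I-\frac1mA^\top A\Big)h+\frac1mA^\top D_x\epsilon+\frac1mA_S^\top e_S .$$

By (i) and (iii), this vector has norm at most

$$\rho\|h\|_2+2\sigma+\frac1{10}\big(4\|h\|_2+2\sigma\big)\le\frac12\|h\|_2+3\sigma .$$

The lemma follows from $h+\mu G(x)=(1-\mu)h+\mu(h+G(x))$. ∎

*Proof of Theorem 5.1.* Replacing $x^*$ by $-x^*$ changes neither $y$ nor (i)–(iv). By Lemma 6.3, we may therefore assume $\|x^{(0)}-x^*\|_2\le\beta^2\le1/10$, which gives (5.1). Since $6\sigma\le\beta^2$, Lemma 6.4 keeps every iterate within distance $\beta^2$ of $x^*$. Iterating its bound gives

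$$\|x^{(t)}-x^*\|_2\le(1-\mu/2)^t\beta^2+3\mu\sigma\sum_{j\ge0}(1-\mu/2)^j=(1-\mu/2)^t\beta^2+6\sigma .$$

This proves (5.2). ∎

## 7 Conclusions and Future Work

We proved the convergence theorem for Robust-WF by treating outliers, large Gaussian values and wrong signs as errors on a small set of rows. The proof yields a constant corruption fraction and the correct order of $m$ for each sufficiently small thresholding parameter. We did not optimize the constants, and both $\alpha_0$ and the contraction radius $\beta^2$ are very small. Explaining the much larger corruption fractions tolerated in the experiments of Chen et al. (2017) would require finer estimates.

## A Proof of Lemma 6.2

Let $c$ be the constant in Lemma C.1, and set $\beta=(c/1600)^2$. Each smallness requirement on $\widetilde\alpha$ below depends only on $\gamma$, and together they define $\alpha_0$.

**(i)** Apply Lemma C.1 with $w_i=1$ and $(L,V,\Delta)=(1,m,\rho m)$.

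**(ii)** Apply Lemma C.1 with $w_i=z_i^2$ and $(L,V,\Delta)=(\tau^2,11m,\rho m/2)$. This is allowed because $\mathbb Ez_i^8\le\mathbb Eg_i^8=105$. It remains to compare the mean with $\Sigma=\mathbb E[g_i^2a_ia_i^\top]$. For every unit vector $v$, Hölder's inequality gives

$$0\le\mathbb E\big[(g_i^2-z_i^2)(a_i^\top v)^2\big]\le\tau^{-2}\,\mathbb E\big[g_i^4(a_i^\top v)^2\big]\le15/\tau^2 .$$

This is at most $\rho/2$ for small $\widetilde\alpha$.

**(iii)** Let $0<\kappa\le1$ and $\nu\ge4\sqrt\kappa/c$. The number of sets $S$ with $|S|\le\kappa m$ is at most

$$(e/\kappa)^{\kappa m}\le e^{2\sqrt\kappa\,m}\le e^{c\nu m/2}.$$

For each such set, apply Lemma C.1 with $w_i=\mathbb 1\{i\in S\}$ and $(L,V,\Delta)=(1,\nu m,\nu m)$. By a union bound, all of them satisfy $\|A_S\|_2^2\le2\nu m$, except with probability $2\cdot9^ne^{-c\nu m/2}$. Now take

$$(\kappa,\nu)=\big(2\widetilde\alpha,\ \rho^2/(2\tau^2)\big)\qquad\text{and}\qquad(\kappa,\nu)=(4\beta,\ 1/200).$$

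The first pair is admissible for small $\widetilde\alpha$, because $\tau^2\sqrt{\widetilde\alpha}\to0$. The second is admissible by the choice of $\beta$.

**(iv)** Chernoff's bound for a binomial variable $N$ states that $\mathbb P(N\ge k)\le(e\,\mathbb EN/k)^k$ for every real $k>0$. We have $\mathbb P(|g_i|>\tau)\le e^{-\tau^2/2}=\widetilde\alpha^{3/\theta}$. For $\widetilde\alpha\le\theta/e$, the first count therefore fails with probability at most

$$\big(e\,\widetilde\alpha^{3/\theta-1}/\theta\big)^{\theta s}\le\widetilde\alpha^{(3-2\theta)s}\le\widetilde\alpha^{\,s}.$$

Since $\mathbb P(|g_i|\le\beta)\le\beta$, the second count fails with probability at most $(e/3)^{3\beta m}$.

Altogether, the failure probability is at most

$$\widetilde\alpha^{\,s}+9^{n+1}e^{-c'm/\tau^2}$$

for a universal $c'>0$. For large $C$, the sample size condition gives $9^{n+1}\le e^{c'm/(2\tau^2)}$. For small $\widetilde\alpha$, we have $c'/(2\tau^2)\ge\widetilde\alpha\log(1/\widetilde\alpha)$. The second term is then also at most $\widetilde\alpha^{\,s}$. ∎

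## B Proof of Proposition 5.4

**(a)** The assumptions imply $\ell:=\log(1/\widetilde\alpha)\to\infty$. Write $a_i=g_ix^*+b_i$. The vectors $b_i$ are independent standard Gaussians on the orthogonal complement of $x^*$, and they are independent of $g$. The vector $\widehat y$ is a function of $g$, and $0\le\widehat y_i\le|g_i|$.

The probability that $g_i^2>\ell$ is of order $\sqrt{\widetilde\alpha/\ell}$. So the number $N$ of such indices is binomial with $\mathbb EN/s\to\infty$, and Chebyshev's inequality gives $\mathbb P(N>s)\to1$. When $N>s$, the largest entry $\widehat y_j$ satisfies $\widehat y_j^{\,2}>\ell$. The leading eigenvalue of $Y$ then satisfies $\lambda\ge\ell\|b_j\|_2^2/m$. Since $j$ depends only on $g$, we have $\|b_j\|_2^2\sim\chi^2_{n-1}$. Hence $\lambda\to\infty$ in probability.

On the other hand,

$$Yx^*=\Big(\frac1m\sum_i\widehat y_i^{\,2}g_i^2\Big)x^*+\frac1m\sum_i\widehat y_i^{\,2}g_ib_i .$$

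Conditioning on $g$ gives $\mathbb E\|Yx^*\|_2^2\le\mathbb Eg_1^8+(n/m)\mathbb Eg_1^6\le120$. Therefore $|\widetilde x^\top x^*|\le\|Yx^*\|_2/\lambda\to0$ in probability. Every multiple of $\widetilde x$ is at distance at least $\sqrt{1-(\widetilde x^\top x^*)^2}$ from $\pm x^*$, which proves the claim.

**(b)** The entries of $\epsilon$ have distinct magnitudes, so $\mathcal R$ is continuous at $\epsilon$. Thus the function

$$x^\top G(x)=\frac1m|Ax|^\top\mathcal R(y-|Ax|)$$

is continuous at $\pm x^*$. Its value at both points is $q=|g|^\top\mathcal R(\epsilon)/m$, which is almost surely nonzero. Also, $G$ is bounded near $\pm x^*$.

Suppose (5.3) holds. Then all sufficiently late iterates lie within $2C_4\mu\|\epsilon\|_\infty$ of $\pm x^*$. If $\mu$ is small enough, each increment

$$\|x^{(t+1)}\|_2^2-\|x^{(t)}\|_2^2=2\mu\,x^{(t)\top}G(x^{(t)})+\mu^2\|G(x^{(t)})\|_2^2$$

at these iterates has the sign of $q$ and magnitude at least $\mu|q|$. This is impossible for a bounded sequence. ∎

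## C Additional Auxiliary Lemma

The following estimate comes from the standard argument combining a Bernstein bound with a net. We include its proof.

**Lemma C.1.** Let $w_i=f_i(a_i)$, where the $f_i:\mathbb R^n\to[0,L]$ are fixed measurable functions. Let $V>0$ satisfy $V\ge\sum_i(\mathbb Ew_i^4)^{1/2}$, and set $W=\sum_iw_ia_ia_i^\top$. There is a universal constant $c\in(0,1]$ such that, for all $\Delta>0$,

$$\mathbb P\big(\|W-\mathbb EW\|_2>\Delta\big)\le2\cdot9^n\exp\big(-c\min\{\Delta^2/V,\ \Delta/L\}\big).$$

*Proof.* Fix a unit vector $v$. Let $\xi_i=a_i^\top v\sim N(0,1)$ and $X_i=w_i\xi_i^2$. For $|\lambda|\le1/(8L)$, the inequality $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz give

$$\mathbb Ee^{\lambda X_i}\le1+\lambda\mathbb EX_i+\lambda^2\,\mathbb E\big[w_i^2\xi_i^4e^{\xi_i^2/8}\big]\le\exp\big(\lambda\mathbb EX_i+K\lambda^2(\mathbb Ew_i^4)^{1/2}\big),$$

where $K=(\mathbb E[\xi_1^8e^{\xi_1^2/4}])^{1/2}$ is a finite universal constant. Take $\lambda=\min\{\Delta/(4KV),\,1/(8L)\}$. Independence and Markov's inequality, applied with both signs, give

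$$\mathbb P\big(|v^\top(W-\mathbb EW)v|>\Delta/2\big)\le2e^{-\lambda\Delta/2+K\lambda^2V}\le2e^{-\lambda\Delta/4}.$$

The unit sphere has a $1/4$-net $\mathcal N$ of at most $9^n$ points, and every symmetric matrix $B$ satisfies $\|B\|_2\le2\max_{v\in\mathcal N}|v^\top Bv|$ (Vershynin, 2010, Lemmas 5.2 and 5.4). A union bound over $\mathcal N$ finishes the proof. ∎
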